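# Optimal compressed and quantized estimators of correlations, time delays and spectral parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors record jointly stationary Gaussian signals and may exchange a fixed number of bits per sample. We determine the smallest asymptotic mean square error with which parameters of their joint spectrum can be estimated. The minimum is taken over all forms of compression and quantization, with any number of exchanges. The result holds at every rate, for colored signals, multichannel sensors and any number of parameters. Two messages always suffice. For scalar sensors, we obtain in closed form the least variance that a bit budget adds to the empirical correlation function. One protocol attains it simultaneously at the lags of interest, without knowing the spectrum. We also obtain the exact counterpart, under a bit budget, of the Knapp–Carter bound for time delays. The lower bounds rest on a nonasymptotic inequality that measures how well a bilinear form of correlated Gaussian vectors can be learned by communication.

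## I. Motivation and overview

Passive monitoring infers the geometry and the modes of a structure from correlations between sensors, and transmission dominates the energy spent. Zebadua, Amblard, Moisan and Michel [1] therefore proposed to correlate random projections of the signals, possibly reduced to their signs. They computed the variance added by projection and studied quantization mainly by simulation. They left open the performance of quantized estimators and that of time-delay estimation, for which the color of the signals seemed both to help and to hurt.

Behind both problems lies one question: what is the best accuracy that a given number of bits can buy? We answer it for Gaussian signals.

### A. Constraints

Each sensor holds $N$ consecutive samples, stacked in vectors $x$ and $y$. The sensors share randomness that is independent of the signals.

In a *protocol*, they send bits one at a time. The shared randomness and the previous bits determine who speaks, and the speaker draws its bit with a probability that may also depend on its own samples. The transcript $\Pi$ consists of the bits and the shared randomness. The estimate is a function of $(\Pi,y)$.

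Information is measured in nats. A protocol has *length* $k$ if it uses at most $k/\ln2$ bits in total, and *rate* $R$ if $k=RN$. Local calculation is unrestricted.

### B. Solutions explored

Estimation at a fixed rate was studied for independent samples by Zhang and Berger [2] and by Han and Amari [3], who constructed estimators and evaluated their variances. Matching lower bounds have been the obstacle. As recalled in [6], the tensorization argument of Ahlswede and Burnashev [4] has a flaw.

For white signals with correlation $\theta$ and unlimited samples, Hadar and Shayevitz [5] send the position of the largest sample. Hadar, Liu, Polyanskiy and Shayevitz [6] place the optimal local risk asymptotically between $(1-|\theta|)^2/2k$ and $(1-\theta^2)^2/2k$. For covariance matrices, orders of magnitude are studied in [7].

The uncompressed limit for time delays is the Knapp–Carter bound [8]. Fowler and Chen [9] allocate quantizer bits according to Fisher information. Weiss, Kochman and Wornell [10] analyze the transmission of the position of an extremum. Weiss [11] shows that compression designed for reconstruction can be very poor for localization, and asks for the rules that suit this task. These analyses concern particular encoders. We know of no earlier sharp bound over all encoders for colored signals or for the variance of a delay.

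Several of our tools are borrowed.

- The estimator combines Wyner–Ziv coding [12], in the form of [13], with the idea from [2], [3] of appending a few local statistics.
- The lower bound passes from one signal to the other one coordinate at a time. Such hybrid sequences give the recent one-way bounds for hypothesis testing on finite alphabets; see [14, Theorem 5] and the work credited there.
- Splitting a Gaussian vector into small pieces, and then optimizing a scale, follows the treatment of logarithmic Sobolev inequalities in [15], [16].

### C. Overview

Theorem 1 gives the optimal risk in a general smooth model. It shows that filtering followed by Gaussian quantization, once in each direction, is as good as any dialogue. Interaction is known to help in other estimation problems [17].

Two consequences answer the questions of [1]. Let $\rho(\omega)$ be the modulus of the coherence of two scalar signals, and let $\langle\cdot\rangle$ denote the average over frequency. After multiplication by $N$, the least variance that rate $R$ adds to the empirical correlation is, at every lag,

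$$
\delta^*(R)=\min_{r\ge0,\ \langle r\rangle=R}\Big\langle \frac{S_{xx}S_{yy}(1-\rho^2)^2}{e^{2r}-1}\Big\rangle. \tag{1}
$$

The least variance of a time delay is asymptotically $1/(NJ^*(R))$, where

$$
J^*(R)=\max_{r\ge0,\ \langle r\rangle=R}\Big\langle \frac{\omega^2\rho^2}{1-\rho^2}\cdot\frac{e^{2r}-1}{e^{2r}-\rho^2}\Big\rangle. \tag{2}
$$

In both formulas, $r(\omega)$ is the rate spent at frequency $\omega$, and the optimal $r$ is explicit.

### D. Organization

Section II introduces the estimators, the basic inequality and the general theorem. Section III treats correlations and delays, and compares the optimum with random projections. Section IV concludes. All proofs are gathered in Section V.

## II. Estimation of spectral parameters

### A. Estimators

A *symbol* is a bounded measurable matrix function on $[-\pi,\pi]$ with $f(-\omega)=\overline{f(\omega)}$. We write $\langle f\rangle=\frac1{2\pi}\int\operatorname{tr}f\,d\omega$. The real block Toeplitz matrix $T_N(f)$ has blocks $\frac1{2\pi}\int f(\omega)e^{i\omega(s-t)}d\omega$, for $1\le s,t\le N$.

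The signals are zero-mean, jointly Gaussian and possibly vector-valued. Their spectral matrix $S$ is a symbol with $S\succeq cI$ for some $c>0$. The covariance $\Sigma$ of $(x,y)$ is formed from $T_N(S_{xx})$, $T_N(S_{xy})$ and $T_N(S_{yy})$. Write

$$
S^{-1}=\begin{pmatrix}a&-b\\-b^*&d\end{pmatrix},\qquad
\Sigma^{-1}=\begin{pmatrix}\mathbf a&-\mathbf b\\-\mathbf b^\top&\mathbf d\end{pmatrix}. \tag{3}
$$

An *allocation* is a pair of Hermitian symbols $A\succeq a$, $D\succeq d$. Its rate is

$$
R(A,D)=\tfrac12\langle\ln A-\ln a\rangle+\tfrac12\langle\ln D-\ln d\rangle.
$$

It defines filters $\mathbf F=T_N(A-a)^{1/2}$ and $\mathbf F'=T_N(D-d)^{1/2}$, and compressed signals

$$
u=\mathbf Fx+n,\qquad u'=\mathbf F'y+n',
$$

where $n,n'$ are independent standard Gaussian noises. Section V-B shows that both sensors can learn $(u,u')$ at any rate above $R(A,D)$.

Put $\mathbf A=\mathbf a+\mathbf F^2$ and $\mathbf D=\mathbf d+\mathbf F'^2$. On matrices and on symbols, define

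$$
\mathcal MH=\mathbf AH\mathbf D+\mathbf bH^\top\mathbf b,\qquad \mathcal Mh=AhD+bh^*b. \tag{4}
$$

These real-linear operators are symmetric for the real trace inner product. They are uniformly positive definite, because $\|\mathbf A^{-1/2}\mathbf b\mathbf D^{-1/2}\|$ and $\|A^{-1/2}bD^{-1/2}\|$ are bounded by a constant smaller than one.

The *cross matrix* of a quadratic polynomial is the matrix $G$ of its term $x^\top Gy$. This is the only term that neither sensor can evaluate. Consider

$$
\xi_H=(\mathbf Ax-\mathbf by-\mathbf Fu)^\top H(\mathbf Dy-\mathbf b^\top x-\mathbf F'u'),
$$

whose cross matrix is $\mathcal MH$. If a quadratic statistic $s(x,y)$ has this same cross matrix, then

$$
s-\xi_H=t_1(x,u,u')+t_2(y,u,u'). \tag{5}
$$

Sensor $x$ sends the number $t_1$, using $O(\log N)$ bits. Sensor $y$ then uses $s-\xi_H$ in place of $s$.

### B. Statistics of arbitrary protocols

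The following inequality bounds the part of a quadratic statistic that remains unknown after communication. It requires neither stationarity nor large $N$.

**Proposition 1.** *Let $(x,y)$ be a zero-mean Gaussian vector with inverse covariance as in (3). Take any $\mathbf A\succeq\mathbf a$ and $\mathbf D\succeq\mathbf d$, and let $s_1,\dots,s_m$ be quadratic polynomials with cross matrices $\mathcal MH_1,\dots,\mathcal MH_m$. Set*

$$
\Delta_l=\mathbf A^{1/2}H_l\mathbf D^{1/2},\qquad P=\sum_l\Delta_l\Delta_l^\top,\qquad P'=\sum_l\Delta_l^\top\Delta_l.
$$

*If $P\preceq\lambda I$ and $P'\preceq\lambda I$, then every protocol of length $k$ satisfies*

$$
\begin{aligned}
\sum_l\mathrm E\operatorname{Var}[s_l\mid\Pi,y]\ \ge\ &\sum_l\operatorname{tr}(H_l^\top\mathcal MH_l)-2\lambda k\\
&-\operatorname{tr}\big[P\ln(\mathbf A^{-1/2}\mathbf a\mathbf A^{-1/2})\big]
-\operatorname{tr}\big[P'\ln(\mathbf D^{-1/2}\mathbf d\mathbf D^{-1/2})\big].
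\end{aligned} \tag{6}
$$

Here $\mathbf A$ and $\mathbf D$ are free parameters, unrelated to the protocol. The bound becomes sharp when they come from an optimal allocation.

### C. Asymptotic behavior at a fixed rate

Let $\theta\mapsto S_\theta$ be continuously differentiable, for the uniform norm, near $\theta_0\in\mathbb R^m$. At $\theta_0$, the information per sample without compression is

$$
J^\infty_{ij}=\tfrac12\langle S^{-1}\partial_iS\,S^{-1}\partial_jS\rangle.
$$

We assume that this matrix is invertible. The information matrix of an allocation is defined by

$$
J(A,D)_{ij}=J^\infty_{ij}-\big\langle(\partial_ib)^*\,\mathcal M^{-1}\partial_jb\big\rangle. \tag{7}
$$

**Theorem 1.** *For every $R>0$ and every weight matrix $W\succeq0$,*

$$
\lim_{\varepsilon\to0}\ \lim_{N\to\infty}\ \inf\ \sup_{|\theta-\theta_0|\le\varepsilon}
N\,\mathrm E_\theta\big[(\hat\theta-\theta)^\top W(\hat\theta-\theta)\big]
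=\inf_{R(A,D)\le R}\operatorname{tr}\big[WJ(A,D)^{-1}\big]. \tag{8}
$$

*On the left, the infimum is over all protocols of rate $R$ and all estimators, and the limit in $N$ may be read as either a lower or an upper limit. On the right, it is over allocations with invertible $J(A,D)$. One message in each direction suffices to approach this value.*

We call the left side of (8) the *local minimax risk*.

### D. The case of scalar sensors

Write $b=\sqrt{ad}\,\rho e^{i\psi}$, where $\rho=|S_{xy}|/\sqrt{S_{xx}S_{yy}}$. Decompose the gradient of $b$ as

$$
\nabla_\theta b=\sqrt{ad}\,e^{i\psi}(\kappa_1+i\kappa_2),\qquad \kappa_1(\omega),\kappa_2(\omega)\in\mathbb R^m.
$$

An allocation enters only through $e^{2r}=AD/(ad)$, and its rate is $\langle r\rangle$. We may therefore take $D=d$, so that *a single message is optimal*.

The operator $\mathcal M$ has eigenvectors $e^{i\psi}$ and $ie^{i\psi}$, with eigenvalues $ad(e^{2r}\pm\rho^2)$. Hence

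$$
J(r)=J^\infty-\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\frac{\kappa_1\kappa_1^\top}{e^{2r}+\rho^2}+\frac{\kappa_2\kappa_2^\top}{e^{2r}-\rho^2}\Big)d\omega. \tag{9}
$$

Both functions $1/(e^{2r}\pm\rho^2)$ are convex on $r\ge0$, so $J(r)$ is concave.

For white signals of unit variance and correlation $\theta$, constant $r$ is optimal. The risk is then $(1-\theta^2)^2\big[(1+\theta^2)^{-1}+(e^{2R}-1)^{-1}\big]$, which agrees at low rate with the upper bound of [6].

## III. Correlation functions and time delays

The sensors are scalar throughout this section.

### A. Estimation of the correlation

Let $\Gamma_{xy}(\tau)=\mathrm E[x_ty_{t+\tau}]$ and $G_\tau=T_N(e^{i\omega\tau})$. The empirical correlation is $c_N(\tau)=N^{-1}x^\top G_\tau y$. Its mean square error, multiplied by $N$, tends to

$$
v(\tau)=\langle S_{xx}S_{yy}+e^{-2i\omega\tau}S_{xy}^2\rangle.
$$

Put $w=(ad)^{-1/2}=\sqrt{S_{xx}S_{yy}}\,(1-\rho^2)$. The solution of (1) is

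$$
r^*=\operatorname{arsinh}(w/\mu),\qquad
\delta^*(R)=\tfrac12\big\langle w\big(\sqrt{w^2+\mu^2}-w\big)\big\rangle, \tag{10}
$$

where $\mu>0$ is fixed by $\langle r^*\rangle=R$.

**Theorem 2.** *Let $R>0$.*

*(i) Fix a maximal lag $\tau_m$ and a set $\mathcal S$ of spectra that is compact for the uniform norm. There are protocols of rate $R$, depending on the spectrum only through $\mathcal S$, whose outputs satisfy*

$$
N\,\mathrm E\big[(C_N(\tau)-\Gamma_{xy}(\tau))^2\big]\le v(\tau)+\delta^*(R)+o(1),
$$

*uniformly over $S\in\mathcal S$ and $|\tau|\le\tau_m$.*

*(ii) For every $S$ and $\tau$, there is a family $S+\theta\dot S$ in which the local minimax risk of $\Gamma_{xy}(\tau)$ at $\theta=0$ equals $v(\tau)+\delta^*(R)$.*

The estimator has a simple form. Take $A=e^{2r}a$ and $D=d$. Let $\tilde x=\mathbf F^{-1}u$ be the noisy copy of $x$ that both sensors know, and let $\hat y=\mathbf d^{-1}\mathbf b^\top x$ be the Wiener estimate of $y$ at sensor $x$. Then

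$$
C_N(\tau)=\frac1N\,\tilde x^\top G_\tau y-\frac1N\,(\tilde x-x)^\top G_\tau\hat y. \tag{11}
$$

The first term is an ordinary correlator fed with the quantized signal. The second is the sender's prediction of the error that its quantization will cause. It costs one transmitted number per lag.

### B. Time-delay estimation

Suppose that the cross-spectrum is $S_{xy}(\omega)e^{i\omega\theta}$, where the delay $\theta$ is real, and that $\rho$ is not almost everywhere zero.

**Theorem 3.** *The local minimax risk of the delay at rate $R>0$ is $1/J^*(R)$, with $J^*$ given by (2). The maximum is attained at*

$$
r(\omega)=\big[\ln\rho(\omega)+\operatorname{arsinh}(|\omega|/\mu)\big]_+, \tag{12}
$$

*where $\mu$ is fixed by $\langle r\rangle=R$. Moreover,*

$$
\lim_{R\to0}\frac{J^*(R)}R=2\operatorname*{ess\,sup}_\omega\frac{\omega^2\rho^2}{(1-\rho^2)^2}. \tag{13}
$$

*The risk is unchanged if $S_{xx}$, $S_{yy}$ and $|S_{xy}|$ depend on finitely many additional unknown parameters, under the assumptions of Theorem 1.*

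The first factor in (2) is the Knapp–Carter information density, and the second is the fraction that survives compression. If $\rho^2=0.9$, for example, $0.07$ bit per sample retains half of the information.

### C. AR(1) Gaussian case

Consider a unit-variance AR(1) source with spectrum $S_s$. The two sensors observe it with a relative delay, in independent white noises of variance $\nu$. Then $w=\nu(2S_s+\nu)/(S_s+\nu)$ lies between $\nu$ and $2\nu$, so

$$
\frac{\nu^2}{e^{2R}-1}\le\delta^*(R)\le\frac{4\nu^2}{e^{2R}-1}.
$$

These bounds hold for every AR coefficient, and indeed for every bounded source spectrum. The optimal loss is governed by the sensor noise.

For comparison, $M=N/\alpha$ unquantized Gaussian projections add a variance of $\alpha\big(\Gamma_{xx}(0)\Gamma_{yy}(0)+\Gamma_{xy}(\tau)^2\big)$ [1]. With $\nu=0.1$ and $\alpha=10$, this is at least $12.1$. The optimal loss with only $M$ *bits* is below $0.27$.

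### D. Discussion

The comparison has a general form. A budget of $M$ bits means $R=(\ln2)/\alpha$. Choosing $r=Rw/\langle w\rangle$ in (1) gives

$$
\delta^*(R)\le\frac{\alpha\langle w\rangle^2}{2\ln2}\le0.73\,\alpha\,\Gamma_{xx}(0)\Gamma_{yy}(0).
$$

Thus $M$ well-chosen bits always outperform $M$ real-valued Gaussian projections correlated as in [1].

The conflict between color and delay resolution also disappears at the optimum, since (2) depends on the signals only through their coherence. By (12), bits are spent exactly on the frequencies where $2|\omega|\rho/(1-\rho^2)$ exceeds $\mu$.

## IV. Concluding remarks

For two sensors and Gaussian signals, the trade-off between bits and asymptotic variance is given by (7) and (8).

Several questions remain. Our coding step uses an exhaustive search, so it settles the cost in communication and leaves open the cost in calculation. Theorems 1 and 3 are local, and do not describe large delay errors at short record lengths. The assumptions on $S$ exclude exact spectral lines. Networks of three or more sensors are not covered, nor is a fusion center that observes neither signal.

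## V. Proofs

### A. Proof of Proposition 1

**Reductions.** It suffices to prove (6) for each value of the shared randomness. After the substitutions $x\to\mathbf A^{1/2}x$ and $y\to\mathbf D^{1/2}y$, we may assume that $\mathbf A=I$, $\mathbf D=I$ and $H_l=\Delta_l$. Write $B$ for the transformed $\mathbf b$, so that $\|B\|<1$.

Multiplying the probabilities of the successive bits gives

$$
\Pr(\Pi=\pi\mid x,y)=f_\pi(x)g_\pi(y).
$$

We may assume that these factors are smooth and bounded below by a positive constant, with bounded derivatives of all orders. To see this, replace each bit probability $p$ by $\eta+(1-2\eta)\,p*\varphi_\eta$, where $\varphi_\eta$ is the $\mathcal N(0,\eta I)$ density. The result is a protocol of the same length, whose factors converge almost everywhere as $\eta\to0$. If $p_{xy}$ is the density of $(x,y)$, then

$$
\mathrm E\operatorname{Var}[s\mid\Pi,y]=\mathrm Es^2-\sum_\pi\int g_\pi(y)\frac{(\int sf_\pi p_{xy}\,dx)^2}{\int f_\pi p_{xy}\,dx}\,dy.
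$$

The fraction is at most $\int s^2f_\pi p_{xy}\,dx$, so this expression passes to the limit by dominated convergence.

Fix a transcript $\pi$ and an index $l$, which we drop. Until the last step, expectations are conditional on $\Pi=\pi$.

Let $p_0$ be the zero-mean Gaussian density with inverse covariance $\left(\begin{smallmatrix}I&-B\\-B^\top&I\end{smallmatrix}\right)$. The conditional density of $(x,y)$ is $f(x)g(y)p_0(x,y)$, where

$$
f\propto f_\pi\,e^{x^\top(I-\mathbf a)x/2},\qquad g\propto g_\pi\,e^{y^\top(I-\mathbf d)y/2}.
$$

The form $\sigma(x,y)=(x-By)^\top\Delta(y-B^\top x)$ has the same cross matrix as $s$. Its variance under $p_0$ is

$$
V=\operatorname{tr}(\Delta^\top\Delta)+\operatorname{tr}[(\Delta^\top B)^2]=\operatorname{tr}(\Delta^\top\mathcal M\Delta).
$$

The residual $e=s-\mathrm E[s\mid y]$ is the sum of $\sigma(x,y)$, a function of $x$ and a function of $y$, all square integrable.

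**Splitting.** Introduce $L$ pairs $(x_i,y_i)$ with joint density

$$
f(x)g(y)\prod_{i=1}^Lp_0(x_i,y_i),\qquad x=\frac1{\sqrt L}\sum_ix_i,\quad y=\frac1{\sqrt L}\sum_iy_i. \tag{14}
$$

An orthogonal transformation of the index $i$ turns them into $(x,y)$, which has the required conditional law, and $L-1$ further independent pairs of law $p_0$. This transformation preserves $\sum_i\sigma(x_i,y_i)$.

Add to $e$ the centered values of $\sigma$ at the further pairs. The result $e_L$ satisfies

$$
e_L=\sum_i\sigma(x_i,y_i)+\chi_1(x)+\chi_2(y),\qquad \mathrm Ee_L^2=\mathrm Ee^2+(L-1)V, \tag{15}
$$

for some square-integrable functions $\chi_1,\chi_2$.

**Orthogonal variables.** Let $Z_i=(y_1,\dots,y_i,x_{i+1},\dots,x_L)$. Given $Z_i$, the density (14) factors into a function of $(x_1,\dots,x_i)$ and a function of $(y_{i+1},\dots,y_L)$. Hence $Z_0,\dots,Z_L$ is a Markov chain.

Let $q_i$ be the conditional density of $(x_i,y_i)$ given $(y_j)_{j<i}$ and $(x_j)_{j>i}$. It is proportional to $f_ig_i\,p_0(x_i,y_i)$, where

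$$
f_i=\int f(x)\prod_{j<i}p_0(x_j\mid y_j)\,dx_j,\qquad
g_i=\int g(y)\prod_{j>i}p_0(y_j\mid x_j)\,dy_j.
$$

Note that $f_i$ does not depend on $y_i$, and $g_i$ does not depend on $x_i$. Define

$$
\mathcal D_i=\sum_{\alpha,\beta}\Delta_{\alpha\beta}\frac{\partial^2}{\partial x_{i\alpha}\partial y_{i\beta}},\qquad
\xi_i=\frac{\mathcal D_iq_i}{q_i}=(\nabla_{x_i}\ln q_i)^\top\Delta\,\nabla_{y_i}\ln q_i+\operatorname{tr}(\Delta^\top B).
$$

By the smoothing step, $q_i$ is a Gaussian density multiplied by a smooth function that is bounded above and below and has bounded derivatives. This justifies the integrations by parts that follow.

Integrating $\mathcal D_iq_i$ over $y_i$ or over $x_i$ gives

$$
\mathrm E[\xi_i\mid Z_{i-1}]=\mathrm E[\xi_i\mid Z_i]=0.
$$

Since $\xi_i$ is a function of $(Z_{i-1},Z_i)$, the Markov property makes it orthogonal to all functions of $(Z_0,\dots,Z_{i-1})$ and to all functions of $(Z_i,\dots,Z_L)$. These include $\chi_1(x)$ and $\chi_2(y)$, as well as $\xi_j$ and $\sigma(x_j,y_j)$ for $j\ne i$.

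Put $F_i=\nabla_{x_i}^2\ln f_i$ and $G_i=\nabla_{y_i}^2\ln g_i$. The Hessian of $\ln q_i$ has diagonal blocks $F_i-I$ and $G_i-I$, and off-diagonal block $B$. Two integrations by parts give

$$
\mathrm E[\xi_i\sigma(x_i,y_i)]=\mathrm E[\mathcal D_i\sigma]=V,
$$

$$
\mathrm E\xi_i^2=\mathrm E[\mathcal D_i\xi_i]=\mathrm E\operatorname{tr}[\Delta^\top(I-F_i)\Delta(I-G_i)]+\operatorname{tr}[(\Delta^\top B)^2].
$$

Expanding $\mathrm E(e_L-\sum_i\xi_i)^2\ge0$ and using (15), we obtain

$$
\mathrm Ee^2\ge V+\sum_i\mathrm E\Big[\operatorname{tr}(\Delta\Delta^\top F_i)+\operatorname{tr}(\Delta^\top\Delta G_i)-\operatorname{tr}(\Delta^\top F_i\Delta G_i)\Big]. \tag{16}
$$

**The limit $L\to\infty$.** Differentiation under the integral gives

$$
LF_i=\mathrm E\Big[\frac{\nabla^2f}f\Bigm|Z_{i-1}\Big]-\mathrm E\Big[\frac{\nabla f}f\Bigm|Z_{i-1}\Big]\,\mathrm E\Big[\frac{\nabla f}f\Bigm|Z_{i-1}\Big]^\top.
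$$

The ratios $\nabla f/f$ and $\nabla^2f/f$ grow at most polynomially. Thus $LF_i$ is bounded in mean square, uniformly in $i$ and $L$, and so is $LG_i$. The terms of (16) that contain both $F_i$ and $G_i$ therefore sum to $O(1/L)$.

Now take $i\ge2$, and put

$$
\gamma=\frac{i-1}L,\qquad \zeta=x-\frac1{\sqrt L}\sum_{j<i}(x_j-By_j).
$$

Then $\zeta$ is a function of $Z_{i-1}$, and $f_i=(f*\varphi_\gamma)(\zeta)$. Given $Z_{i-1}$ and all the $y_j$, the density of $x$ is proportional to $f(x)\varphi_\gamma(x-\zeta)$. It follows that

$$
LF_i=\gamma^{-2}\big(\operatorname{Cov}[x\mid y,\zeta]-\gamma I\big).
$$

Given $(x,y)$, the vector $\zeta$ is Gaussian with mean $(1-\gamma)x+\gamma By$ and covariance $\gamma(1-\gamma)I$. Observing $(y,\zeta)$ is thus equivalent to observing $(y,\sqrt t\,x+n)$, where $t=(1-\gamma)/\gamma$ and $n$ is independent standard noise.

Let $\mathcal E_\pi(t)=\mathrm E\operatorname{Cov}[x\mid y,\sqrt t\,x+n]$. Then $\sum_i\mathrm EF_i$ is a Riemann sum of a bounded continuous function of $\gamma\in(0,1)$, up to the negligible term $i=1$. Changing variables from $\gamma$ to $t$ gives

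$$
\sum_i\mathrm EF_i\longrightarrow\int_0^\infty\Big(\mathcal E_\pi(t)-\frac I{1+t}\Big)dt. \tag{17}
$$

**Averaging over transcripts.** Let $\mathcal E(t)$ be the average of $\mathcal E_\pi(t)$ over $\pi$. Without the transcript, the conditional covariance would be $(\mathbf a+tI)^{-1}$, and conditioning can only decrease its mean. The average of (17) is therefore $-\ln\mathbf a-K_x$, where

$$
K_x=\int_0^\infty\big[(\mathbf a+tI)^{-1}-\mathcal E(t)\big]dt\succeq0.
$$

The identity of Guo, Shamai and Verdú [18] states that the derivative in $t$ of $I(x;\sqrt t\,x+n)$ is half the minimum mean square error of $x$. Apply it conditionally on $y$ and on $(\Pi,y)$, and subtract. This gives

$$
\operatorname{tr}K_x=2\lim_{t\to\infty}I(\Pi;\sqrt t\,x+n\mid y)\le2I(\Pi;x\mid y).
$$

By symmetry, the average of $\sum_i\mathrm EG_i$ tends to $-\ln\mathbf d-K_y$, with $K_y\succeq0$ and $\operatorname{tr}K_y\le2I(\Pi;y\mid x)$.

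In the chain rule, each bit contributes to only one of these two mutual informations, and contributes at most $\ln2$. Hence $\operatorname{tr}K_x+\operatorname{tr}K_y\le2k$.

The matrices $K_x$ and $K_y$ do not depend on $l$. Summing the averaged limit of (16) over $l$, and using $\operatorname{tr}(PK_x)+\operatorname{tr}(P'K_y)\le2\lambda k$, proves (6). ∎

### B. Toeplitz matrices and transmission

Write $M_N\sim f$ if $\|M_N\|$ is bounded and $\|M_N-T_N(f)\|_F=o(\sqrt N)$. In this case $N^{-1}\operatorname{tr}M_N\to\langle f\rangle$.

The relation respects sums, transposes and products. For products, this is immediate for trigonometric polynomials. It extends to all symbols through Fejér means, since $\|T_N(f)\|\le\|f\|_\infty$ and $\|T_N(f)\|_F^2\le N\langle f^*f\rangle$. By polynomial approximation, it also respects inverses, square roots and logarithms of uniformly positive definite sequences. In particular, the blocks of $\Sigma^{-1}$ and their derivatives are equivalent to the corresponding symbols in (3).

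**Lemma 1.** *Fix a design spectrum $S_0$, an allocation, and $R'>R(A,D)$. There are $\varepsilon,c>0$ such that the following holds for large $N$, whenever $\|S-S_0\|_\infty\le\varepsilon$. Sensor $x$ generates $u$ and sensor $y$ generates $u'$, with exactly the laws of Section II-A. After one message each way, of total rate $R'$, each knows the other's vector except with probability $e^{-cN}$. If $D=d$, the message from $y$ is not needed.*

*Proof.* We use the Poisson matching construction of [13]. Let $p(u\mid x)$ and $q(u\mid y)$ be the conditional densities of $u$ under $S_0$. The sensors share a Poisson process $(u_j,t_j)$, $t_j>0$, of Lebesgue intensity. Its points carry independent labels, uniform on $Q$ values.

Sensor $x$ selects the point minimizing $t_j/p(u_j\mid x)$ and sends its label. The selected $u$ has density $p(\cdot\mid x)$, and the minimum $E$ is an independent unit exponential variable. Among the points with that label, sensor $y$ selects the one minimizing $t_j/q(u_j\mid y)$.

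A wrong point can win only if

$$
t_j\le q(u_j\mid y)\,E\,\frac{p(u\mid x)}{q(u\mid y)}.
$$

Given the selected point, the others form a Poisson process of intensity at most one. The error probability given $(x,y,u)$ is therefore at most $p(u\mid x)/(Q\,q(u\mid y))$.

Now $\ln(p/q)$ equals $\frac12\ln(\det\mathbf A/\det\mathbf a)$ plus a quadratic form in $(x,y,n)$ whose matrix has bounded norm. This form has mean zero under $S_0$, and mean $O(\varepsilon N)$ under $S$. By the Chernoff bound, it exceeds its mean by $\eta N$ with exponentially small probability, for any fixed $\eta>0$. So any rate above $\frac12\langle\ln A-\ln a\rangle$ suffices when $\varepsilon$ is small.

An independent process handles $u'$. If $D=d$, then $u'$ is pure noise and can be drawn from the shared randomness. ∎

Additional numbers, such as $t_1$ in (5), are rounded to integers in $[-N^2,N^2]$. This costs $O(\log N)$ bits and changes the estimates by $O(1/N)$. An estimate falling outside a fixed large ball is replaced by its center. All the quadratic forms involved have Frobenius norm $O(\sqrt N)$, so overflows and replacements, like decoding failures, have probability smaller than any power of $1/N$. Their effect on the mean square error is $o(1/N)$, and we omit it below.

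### C. Proof of Theorem 1

**Upper bound.** Fix an allocation. Let $s_i$ be the scores of $(x,y)$ at $\theta_0$. They are quadratic, with cross matrices $\partial_i\mathbf b$, and $N^{-1}\operatorname{Cov}[s_i,s_j]\to J_{ij}^\infty$.

Set $H_i=\mathcal M^{-1}\partial_i\mathbf b$ and $Y_i=s_i-\xi_{H_i}$. Since $\mathcal M$ is uniformly positive,

$$
\|H_i-T_N(\mathcal M^{-1}\partial_ib)\|_F=o(\sqrt N).
$$

At $\theta_0$, the two factors in $\xi_H$ are minus the gradients in $x$ and in $y$ of the log-density of $(x,y,u,u')$. Integrating by parts, the covariance of $\xi_H$ with a quadratic polynomial of cross matrix $G$ is $\operatorname{tr}(H^\top G)$. In particular, $\xi_H$ is uncorrelated with every $Y_i$. Thus

$$
\operatorname{Cov}[Y_i,Y_j]=\operatorname{Cov}[Y_i,s_j]=\partial_j\mathrm E_\theta Y_i\big|_{\theta_0}=NJ(A,D)_{ij}+o(N). \tag{18}
$$

This also shows that $J(A,D)\succeq0$ for every allocation.

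Suppose now that $R(A,D)<R$ and that $J=J(A,D)$ is invertible. By Lemma 1 and (5), sensor $y$ obtains $Y$ with two messages: it describes $u'$, and it receives $u$ together with the numbers $t_1$.

On the $\varepsilon$-ball, $N^{-1}\operatorname{Cov}_\theta Y$ and $N^{-1}\nabla\mathrm E_\theta Y$ are uniformly close to $J$. We can therefore write

$$
(NJ)^{-1}\mathrm E_\theta Y=\theta+\chi_N(\theta),
$$

where $\chi_N$ is $\eta$-Lipschitz for large $N$, and $\eta\to0$ with $\varepsilon$. Extend $\chi_N$ to $\mathbb R^m$ by projection onto the ball. Let $\hat\theta$ be the unique solution of $\hat\theta+\chi_N(\hat\theta)=(NJ)^{-1}Y$.

Then $\hat\theta-\theta$ equals $(NJ)^{-1}(Y-\mathrm E_\theta Y)$, up to a relative error of at most $\eta/(1-\eta)$. The local minimax risk is thus at most $\operatorname{tr}(WJ^{-1})$.

**A bound on Fisher information.** Fix $\theta$ near $\theta_0$, a number $\lambda>0$, and a matrix $\Lambda=\sum_le_le_l^\top\succeq0$. Let $\beta_l$ be the derivative of $b$ in the direction $e_l$. At each frequency, minimize

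$$
\ell(A,D)=\sum_l\operatorname{Re}\operatorname{tr}(\beta_l^*\mathcal M^{-1}\beta_l)+\lambda\ln\frac{\det A\det D}{\det a\det d}
$$

over $A\succeq a$ and $D\succeq d$.

Comparison with $(a,d)$ confines $(A-a,D-d)$ to a compact set, uniformly in $\omega$ and locally uniformly in $\theta$. A minimizer can therefore be chosen measurably on $[0,\pi]$ and extended by conjugation to an allocation. The same compactness shows that

$$
\Psi(\theta):=\sup_{A,D}\big\{\operatorname{tr}[\Lambda J(A,D)]-2\lambda R(A,D)\big\}=\operatorname{tr}(\Lambda J^\infty)-\langle\min\ell\rangle
$$

is continuous in $\theta$.

At the minimizer, put

$$
\delta_l=A^{1/2}(\mathcal M^{-1}\beta_l)D^{1/2},\qquad p=\sum_l\delta_l\delta_l^*,\qquad \hat a=A^{-1/2}aA^{-1/2}\preceq I.
$$

The derivative of $\ell$ in a direction $\dot A$ is $\operatorname{tr}[A^{-1/2}\dot AA^{-1/2}(\lambda I-p)]$. Every $\dot A\succeq0$ is feasible, so $p\preceq\lambda I$. The direction $a-A$ is feasible too, which forces $(\lambda I-p)(I-\hat a)=0$. Since $\ln\hat a$ and $I-\hat a$ have the same range,

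$$
-\operatorname{tr}(p\ln\hat a)=\lambda\ln\frac{\det A}{\det a}. \tag{19}
$$

The same statements hold for $\sum_l\delta_l^*\delta_l$ and $D$.

Apply Proposition 1 with the matrices $\mathbf A,\mathbf D$ of this allocation and with $\Delta_l=T_N(\delta_l)$. Its hypotheses hold because the block row and the block column formed by the $\delta_l$ have norm at most $\sqrt\lambda$.

We have $\mathcal MH_l\sim\beta_l$. The score in the direction $e_l$ thus differs from a polynomial with cross matrix $\mathcal MH_l$ by a bilinear form of variance $o(N)$. By (6) and (19), these directional scores $s_l$ satisfy

$$
\frac1N\sum_l\mathrm E\operatorname{Var}[s_l\mid\Pi,y]\ge\sum_l\langle\beta_l^*\mathcal M^{-1}\beta_l\rangle+2\lambda R(A,D)-2\lambda R-o(1).
$$

The score of $(\Pi,y)$ is the conditional mean of the full score. Consequently, for any protocols of rate $R$, the Fisher information $J_N(\theta)$ of $(\Pi,y)$ obeys

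$$
\limsup_{N\to\infty}N^{-1}\operatorname{tr}[\Lambda J_N(\theta)]\le\Psi(\theta)+2\lambda R. \tag{20}
$$

**Lower bound.** Take a smooth prior with finite information matrix $I_\varepsilon$, supported in the $\varepsilon$-ball. Let $\bar J_N$ be the prior mean of $J_N/N$, which is bounded. The van Trees inequality [19] states that the Bayes error matrix is at least $(N\bar J_N+I_\varepsilon)^{-1}$.

Choose nearly optimal protocols along a subsequence realizing the lower limit in (8). Extract a limit of $\bar J_N$, and then a limit $J_0\succeq0$ of these matrices as $\varepsilon\to0$. For every $\eta>0$,

$$
\text{local minimax risk}\ \ge\ \operatorname{tr}[W(J_0+\eta I)^{-1}]. \tag{21}
$$

By (20), Fatou's lemma and the continuity of $\Psi$,

$$
\operatorname{tr}(\Lambda J_0)-2\lambda R\le\Psi(\theta_0)
$$

for all $\Lambda\succeq0$ and $\lambda>0$. Letting $\lambda$ decrease gives the case $\lambda=0$.

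Let $\mathcal C$ be the set of pairs $(R',J')$ such that $R'\ge R(A,D)$ and $J'\preceq J(A,D)$ for some allocation at $\theta_0$. This set is convex. Indeed, two allocations can be used on complementary symmetric sets of frequencies, and a nonatomic vector measure has convex range (Lyapunov's theorem). By the separation theorem, the last inequality places $(R,J_0)$ in the closure of $\mathcal C$.

For small $c>0$, the allocation $((1+c)a,d)$ has rate at most $R/2$, and its information matrix $J_1$ is positive definite. To check this, consider a direction in parameter space. If the derivative of $b$ in that direction is nonzero, then $J_1$ strictly exceeds $J(a,d)\succeq0$ there. Otherwise it coincides there with $J^\infty$.

Mix $(R,J_0)$ and $(R/2,J_1)$ with weights $1-t$ and $t$, and approximate the result from within $\mathcal C$. We obtain an allocation of rate less than $R$ with

$$
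J(A,D)\succeq(1-t)(J_0+\eta I)
$$

for some $\eta>0$. By (21), the risk is at least $(1-t)\operatorname{tr}[WJ(A,D)^{-1}]$. Letting $t\to0$ proves the lower bound.

The same mixing shows that the infimum in (8) is unchanged when it is restricted to rates less than $R$. The upper and lower bounds therefore coincide. ∎

### D. Proof of Theorem 2

The function $w^2/(e^{2r}-1)$ is convex in $r>0$, with derivative $-w^2/(2\sinh^2r)$. At $r^*$, this derivative equals $-\mu^2/2$ for every $\omega$. Hence $r^*$ is the minimizer, and substitution gives (10).

**Part (i).** For a design spectrum $S_0$, use (11) with $r=(1-\eta)r^*$. Then

$$
C_N(\tau)-c_N(\tau)=N^{-1}n^\top\mathbf F^{-1}G_\tau(y-\hat y).
$$

Given the signals, this difference has mean zero. Its conditional variance, multiplied by $N$, is

$$
N^{-1}\big|\mathbf F^{-1}G_\tau(y-\hat y)\big|^2. \tag{22}
$$

Under $S_0$, the vector $y-\hat y$ has covariance $\mathbf d^{-1}$, so the mean of (22) tends to $\langle w^2/(e^{2r}-1)\rangle$. Under a spectrum within distance $\varepsilon$ of $S_0$, this mean changes by $O(\varepsilon)$. The variance of (22) is $O(1/N)$.

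The quantity $\delta^*$ is monotone and homogeneous of degree two in $w$, and hence continuous in $S$. Given $\eta'>0$, we can therefore cover $\mathcal S$ by finitely many open balls with the following property. On each ball, one design is decodable by Lemma 1, and the mean of (22) is at most $\delta^*+\eta'$ for large $N$.

It remains to select a ball. Covariances determine the spectrum, so by compactness finitely many of them determine it within $\mathcal S$ to any prescribed accuracy. Sensor $x$ first sends $\lfloor\sqrt N\rfloor$ samples, clipped to $[-N,N]$ and rounded to precision $1/N$. Sensor $y$ estimates the required covariances and returns the index of a ball. This exchange costs $o(N)$ bits. The selected ball contains $S$, except with probability smaller than any power of $1/N$.

The selection is independent of $n$. Since (22) concentrates for each of the finitely many designs, its mean for the selected design is at most $\delta^*+\eta'+o(1)$. Adding the error of $c_N$ and letting $\eta'$ decrease slowly proves (i).

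**Part (ii).** Take the allocation $r^*$. Put $\phi=e^{i\omega\tau}$ and $h=\phi/(AD-ad)$, so that $\langle\bar\phi h\rangle=\delta^*$. Define

$$
\Phi=\begin{pmatrix}0&\phi\\\bar\phi&0\end{pmatrix},\qquad
\dot S=S\Phi S+\begin{pmatrix}0&h\\\bar h&0\end{pmatrix}.
$$

The derivative $\dot b$ is the upper right entry of $S^{-1}\dot SS^{-1}$, namely

$$
\dot b=\phi+adh+b^2\bar h=\mathcal Mh.
$$

Write $\kappa=\langle ad|h|^2+b^2\bar h^2\rangle$. Since $\frac12\langle\Phi S\Phi S\rangle=v(\tau)$, direct multiplication gives

$$
J^\infty=v+2\delta^*+\kappa,\qquad
\langle\bar h\,\mathcal Mh\rangle=\delta^*+\kappa,\qquad
\dot\Gamma_{xy}(\tau)=\tfrac12\langle\Phi\dot S\rangle=v+\delta^*.
$$

Thus $J(r^*)=v+\delta^*$.

With $\dot b$ held fixed, the derivative of the information density with respect to $r$, evaluated at $r^*$, is

$$
2AD|h|^2=\frac{w^2}{2\sinh^2r^*}=\frac{\mu^2}2.
$$

It does not depend on $\omega$. By concavity, $r^*$ maximizes (9) at rate $R$, and Theorem 1 gives the risk $1/(v+\delta^*)$ for $\theta$. The correlation is affine in $\theta$ with slope $v+\delta^*$, so its risk is $v+\delta^*$. ∎

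### E. Proof of Theorem 3

Here $\dot b=i\omega b$, so $\kappa_1=0$ and $\kappa_2=\omega\rho$. Also $J^\infty=\langle\omega^2\rho^2/(1-\rho^2)\rangle$. Formula (9) becomes the expression maximized in (2), and Theorem 1 gives the risk.

Where $\rho>0$, the derivative of the concave integrand with respect to $r$ is

$$
\frac{\omega^2}{2\sinh^2(r-\ln\rho)}.
$$

At (12), it equals $\mu^2/2$ where $r>0$, and is at most $\mu^2/2$ elsewhere. This proves optimality. A suitable $\mu$ exists because $\langle r\rangle$ varies continuously from $\infty$ to $0$ as $\mu$ increases.

At $r=0$, the derivative is $2\omega^2\rho^2/(1-\rho^2)^2$. Concavity gives the upper bound in (13). The lower bound follows by spreading the rate uniformly over a set on which this derivative is close to its essential supremum.

Finally, consider a nuisance parameter that leaves the phase of $S_{xy}$ fixed. It has $\kappa_2=0$. Its entry with the delay in $J^\infty$ is $\operatorname{Re}\langle\overline{i\omega b}\,\partial S_{xy}\rangle=0$, because $\bar b\,\partial S_{xy}$ is real. So (9) is block diagonal for every $r$. Mixing (12) with a small constant rate makes the nuisance block invertible, at an arbitrarily small cost to the delay. The risk is therefore unchanged. ∎
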